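# Variational Inference in Location-Scale Families: A Short Proof of Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) replaces a target density $p$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$. Margossian and Saul (2025) studied log-concave targets and location-scale families with matching symmetries. They showed that the minimizer is unique, that it recovers the mean under *even* symmetry, and that it recovers the correlation matrix under *elliptical* symmetry. We give short proofs of both theorems, existence and uniqueness included, without computing a derivative. The key step is that, in coordinates where $p$ is spherical, the divergence drops when the principal axes of $q$ are all given their average length. This step follows from three elementary inequalities and leaves a problem in one real variable. The proofs also show that two of the original hypotheses on $\log p$, differentiability and local strict concavity, are not needed for exact recovery.

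## 1 INTRODUCTION

Many distributions of interest, Bayesian posteriors among them, are too complicated to use directly. VI substitutes the closest member of a simpler family $\mathcal Q$, with closeness usually measured by $\mathrm{KL}(q\|p)$ (Jordan et al., 1999). Because $\mathcal Q$ rarely contains $p$, one would like to know which features of $p$ survive the substitution.

Margossian and Saul (2025) gave two answers for location-scale families: even symmetry protects the mean, and elliptical symmetry protects the correlation matrix. Each theorem asserts that a minimizer exists, that it is unique, and that it shares the symmetry of $p$. In this paper we obtain all of these assertions by comparing values of the divergence directly.

Our first proof concerns the mean. A reflection expresses the cost of misplacing $q$ as the expectation of a second difference of $\log p$, and concavity gives its sign.

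Our second proof concerns the correlation matrix, the harder of the two results. After whitening the target, the scale of $q$ is described by a positive-definite matrix $A$. We replace $A$ by $(\operatorname{tr}A/d)\,I$. By the Cauchy–Schwarz and Jensen inequalities, this cannot lower $\mathbb E_q[\log p]$. By the inequality of arithmetic and geometric means (AM–GM), it strictly raises the entropy of $q$ unless $A$ was already a multiple of $I$. Only a scalar is left to optimize.

**Related work.** The original proofs proceed through stationary points. For the mean, Margossian and Saul (2025) differentiate under the integral, and they obtain uniqueness from two propositions and a lemma on strict convexity. For the correlation matrix, they establish strict convexity in a matrix variable and compute a matrix gradient. They then show that this gradient is isotropic at multiples of the identity, and solve the remaining equation in spherical coordinates. Chen and Tan (2026) follow the same route for conditional distributions. Convexity of the objective in the location and the scale factor was known earlier (e.g., Challis and Barber, 2013; Domke, 2020).

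The closest simplification is due to Marks et al. (2026), who observe that a unique minimizer must inherit the symmetries of the target. Our reflection in Section 3 is the one they use. Their argument is short and general, but it *assumes* that a unique minimizer exists. The natural way to complete it is to prove strict convexity on the positive-definite cone and to show that the infimum is attained inside that cone. One then applies invariance under the orthogonal group and identifies the matrices that the group fixes. Our proof needs none of these four steps, and it uses convexity and attainment in the scale only for functions of one variable.

Other extensions have different hypotheses or conclusions. Margossian et al. (2025) treat $f$-divergences and heavy-tailed targets through the signs of directional derivatives. They require $q$ to be unimodal, which the theorems below do not. Berthet et al. (2026) use representation theory to determine which components of the gradient vanish by symmetry.

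The inequalities we use are classical, and so is the way we combine them. Bounding an average over the sphere by a trace, and the trace by a determinant, is a standard device in convex geometry. It appears in Gromov's proof of the isoperimetric inequality (see Milman and Schechtman, 1986) and in the study of minimal mean width (Giannopoulos and Milman, 2000). Our contribution is to show that this device proves the recovery theorem.

## 2 PRELIMINARIES

We first recall the setting of Margossian and Saul (2025) and then state our standing assumptions. Positive-definite matrices are taken to be symmetric, $|S|$ is the determinant of $S$, and $S^{1/2}$ is its positive-definite square root.

### 2.1 Location-scale families and their symmetries

**Definition 1.** The *location-scale family* with base density $q_0$ on $\mathbb R^d$ consists of the densities
$$q_{\nu,S}(z)=|S|^{-1/2}\,q_0\big(S^{-1/2}(z-\nu)\big),$$
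where $\nu\in\mathbb R^d$ and $S$ is positive-definite. Fixing $S$ gives a *location family* $\{q_\nu\}$.

**Definition 2.** A density $p$ is *even-symmetric* about $\mu$ if $p(2\mu-z)=p(z)$ for all $z$. It is *spherically symmetric* if $p(z)$ depends only on $\|z\|$. It is *elliptically symmetric* about $\mu$, with positive-definite scale matrix $M$, if $p(\mu+M^{1/2}x)$ depends only on $\|x\|$.

**Remark 3.** We use two standard facts about a draw $\zeta$ from a spherically symmetric $q_0$.

(a) In polar coordinates $\zeta=ru$, the direction $u$ is uniform on the unit sphere and independent of $r=\|\zeta\|$. Its law is unchanged by permuting coordinates or flipping their signs, and $\sum_i u_i^2=1$. Hence $\mathbb E[uu^\top]=I/d$.

(b) For any square matrix $L$ with $LL^\top=S$, the vector $\nu+L\zeta$ has density $q_{\nu,S}$. Indeed, $\|L^{-1}y\|=\|S^{-1/2}y\|$ for all $y$, and $\det L=\pm|S|^{1/2}$.

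In particular, an elliptically symmetric density with finite second moments has covariance proportional to its scale matrix. Proportional scale matrices therefore give equal correlation matrices.

### 2.2 Assumptions for theoretical analysis

Throughout we assume the following.

* **Full support.** The target $p$ is positive on $\mathbb R^d$, and $q_0$ gives positive mass to every nonempty open set.
* **Finite objective.** The entropy $\mathcal H(q_0)$ is finite, and $\log p$ is integrable under every $q\in\mathcal Q$.

Both belong to the original setting. (Finite entropy is implicit there, since without it the divergence would be infinite on all of $\mathcal Q$.) A change of variables in the entropy gives
$$\mathrm{KL}(q_{\nu,S}\|p)=-\mathcal H(q_0)-\tfrac12\log|S|-\mathbb E_{q_{\nu,S}}[\log p]. \tag{1}$$

Beyond the three inequalities named above, we need only that a real-valued convex function on an open convex set is continuous and, in one variable, has a supporting line at each point.

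## 3 EXACT RECOVERY OF MEAN

We begin with the location parameter, and then illustrate which hypotheses matter.

### 3.1 Theoretical statement

The following is the first theorem of Margossian and Saul (2025), with its strict concavity hypothesis removed.

**Theorem 4 (Recovery of Mean).** *Suppose that $p$ is even-symmetric about $\mu$, and that $\mathcal Q$ is a location family with $q_0$ even-symmetric about the origin. Then $\nu\mapsto\mathrm{KL}(q_\nu\|p)$ is even about $\mu$, so it is stationary at $\mu$ whenever it is differentiable there. If $\log p$ is concave, then $\nu=\mu$ is its unique minimizer.*

*Proof.* Let $K(b)=\mathrm{KL}(q_{\mu+b}\|p)$ and draw $x\sim q_\mu$. By eq. (1), $K(b)$ equals $-\mathbb E[\log p(x+b)]$ plus a constant. Now $p(x+b)=p((2\mu-x)-b)$, and $2\mu-x$ has the same law as $x$. Thus $K(b)=K(-b)$, which is the first claim. It follows that
$$K(b)-K(0)=\tfrac12\,\mathbb E\big[2\log p(x)-\log p(x+b)-\log p(x-b)\big]. \tag{2}$$

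If $\log p$ is concave, the bracket is a nonnegative continuous function of $x$, so $K(b)\ge K(0)$. If equality holds, then by full support the bracket vanishes everywhere. That is, $p(z)=\sqrt{p(z+b)\,p(z-b)}$ for all $z$, and so
$$\int\Big(\sqrt{p(z+b)}-\sqrt{p(z-b)}\Big)^2\,dz=1+1-2=0.$$
Hence $p$ is invariant under translation by $2b$. This forces $b=0$, since otherwise $\mathbb R^d$ would split into infinitely many parallel slabs of equal probability. ∎

The point $\mu$ is the mean of both $p$ and $q_\mu$ whenever these means exist. The original regularity conditions make $K$ differentiable, so Theorem 4 contains the original claim of stationarity for targets that are not log-concave.

### 3.2 Illustrative examples

**Laplace target.** Let $p(z)=\frac12e^{-|z|}$ and let $\mathcal Q$ be a Gaussian location family. Here $\log p$ is piecewise linear, so it is strictly concave on no open set. Theorem 4 still applies, and eq. (2) becomes
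$$K(b)-K(0)=\mathbb E\big[\max(|b|-|x|,\,0)\big],$$
which is positive for $b\neq0$.

**Approximation with bounded support.** Let $p(z)\propto e^{-\max(|z|,2)}$, and let $q_\nu$ be uniform on $[\nu-1,\nu+1]$. Every $\nu\in[-1,1]$ is then optimal. Thus uniqueness can fail without full support.

## 4 EXACT RECOVERY OF CORRELATION MATRIX

We now turn to the scale parameter, keeping the assumptions of Section 2.2.

### 4.1 Theoretical statement

The following is the second theorem of Margossian and Saul (2025), with neither strict concavity nor differentiability assumed.

**Theorem 5 (Recovery of Correlation Matrix).** *Suppose that $p$ is log-concave and elliptically symmetric about $\mu$ with scale matrix $M$, and that $\mathcal Q$ is a location-scale family with $q_0$ spherically symmetric. Then $\mathrm{KL}(q_{\nu,S}\|p)$ has exactly one minimizer, and it has the form $\nu=\mu$, $S=\gamma^2M$ with $\gamma>0$. By Remark 3, it has the same correlation matrix as $p$ whenever these matrices are defined.*

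*Proof.* Both $p$ and $q_0$ are even-symmetric, so by Theorem 4 the unique best location for every $S$ is $\nu=\mu$.

Define $f(s)=-\log p(\mu+sM^{1/2}e_1)$, where $e_1$ is a unit vector. This function is convex and even, hence nondecreasing on $[0,\infty)$. By elliptical symmetry, $-\log p(\mu+M^{1/2}x)=f(\|x\|)$ for all $x$.

Each $S$ equals $M^{1/2}A^2M^{1/2}$ for exactly one positive-definite $A$. By Remark 3, $q_{\mu,S}$ is the density of $\mu+rM^{1/2}Au$. So, up to an additive constant, the divergence in eq. (1) equals
$$F(A)=-\log|A|+\mathbb E\,f\big(r\|Au\|\big). \tag{3}$$

Let $t=\operatorname{tr}A/d$ be the average eigenvalue of $A$, and note that $\mathbb E[u^\top Au]=t$ by Remark 3(a). Then
$$\mathbb E\,f\big(r\|Au\|\big)\;\ge\;\mathbb E\,f\big(r\,u^\top Au\big)\;\ge\;\mathbb E\,f(rt). \tag{4}$$
The first step holds because $\|Au\|\ge u^\top Au>0$ and $f$ is nondecreasing. The second is Jensen's inequality in $u$, with $r$ held fixed. Therefore
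$$F(A)-F(tI)\;\ge\;\log\frac{t^d}{|A|}\;\ge\;0. \tag{5}$$
The last inequality is AM–GM for the eigenvalues of $A$, and it is strict unless $A=tI$.

It remains to minimize $F(tI)=-d\log t+\mathbb E f(rt)$ over $t>0$. This function of $t$ is finite and strictly convex, hence also continuous. Since $p$ is integrable, $f$ is not constant, so it has a supporting line $s\mapsto\alpha s+\beta$ with $\alpha>0$. Thus
$$F(tI)\;\ge\;-d\log t+\alpha\,\mathbb E[r]\,t+\beta,$$
which tends to $+\infty$ both as $t\to0$ and as $t\to\infty$. So $F(tI)$ has a unique minimizer $t=\gamma$. By eq. (5), the unique minimizer of $F$ is then $A=\gamma I$, that is, $S=\gamma^2M$. ∎

Because eq. (5) holds for every $A$, it also applies when the optimization is stopped early.

**Corollary 6 (Approximate Recovery).** *In the setting of Theorem 5, suppose that $\mathrm{KL}(q_{\nu,S}\|p)$ is within $\varepsilon$ of its minimum. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $M^{-1/2}SM^{-1/2}$. Then*
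$$\kappa^{1/4}+\kappa^{-1/4}\le 2e^{\varepsilon/2}.$$
*In particular, $\kappa\le1+4\sqrt\varepsilon+O(\varepsilon)$ as $\varepsilon\to0$, uniformly in $p$, $q_0$ and $d$.*

*Proof.* The case $d=1$ is trivial, so let $d\ge2$. Theorem 4 and eq. (5) give $t^d/|A|\le e^\varepsilon$. The extreme eigenvalues of $A$ have ratio $\sqrt\kappa$. Replacing both by their average preserves the sum of the eigenvalues and multiplies their product by $\frac14(\kappa^{1/4}+\kappa^{-1/4})^2$. By AM–GM the new product is at most $t^d$, so this factor is at most $t^d/|A|\le e^\varepsilon$. ∎

### 4.2 Illustrative examples

**Power-exponential targets.** Suppose that $f(s)=|s|^k/k$ up to an additive constant, with $k\ge1$. Minimizing $-d\log t+t^k\,\mathbb E[r^k]/k$ gives
$$\gamma=\big(d/\mathbb E[r^k]\big)^{1/k}.$$
When $k=2$ and $q_0$ is standard normal, we find $\gamma=1$, as we must because $p\in\mathcal Q$. When $k=1$, $\log p$ has a kink at $\mu$ and is affine along every ray from $\mu$. This target violates the original hypotheses, but Theorem 5 shows that VI still recovers its correlation matrix.

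## 5 DISCUSSION

We have proved both recovery theorems of Margossian and Saul (2025) by exhibiting, for each approximation that fails to share the symmetry of $p$, a strictly better one that does. The argument separates the roles of the two terms in the objective. Log-concavity ensures that equalizing the axes of $q$ does not lower $\mathbb E_q[\log p]$. The strict gain comes from the entropy, which is why Corollary 6 involves no constant that depends on the target.

Like the original theorems, ours do not establish recovery for heavy-tailed targets such as the Student-t, where $f$ is not convex and Jensen's inequality is unavailable in eq. (4). Nor do they cover divergences that lack the decomposition in eq. (1). Margossian et al. (2025) treat both situations for unimodal $q$, and it would be interesting to find an equally direct comparison in their setting.

## References

Berthet, Q., Bartlett, P., Elie, R., and Wu, Y.-H. (2026). Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111.

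Challis, E. and Barber, D. (2013). Gaussian Kullback-Leibler approximate inference. *Journal of Machine Learning Research*, 14:2239–2286.

Chen, A. and Tan, L. S. L. (2026). Generalized reparametrized variational Bayes with skew-symmetric normalization. arXiv:2607.16698.

Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *International Conference on Machine Learning*. arXiv:1901.08431.

Giannopoulos, A. A. and Milman, V. D. (2000). Extremal problems and isotropic positions of convex bodies. *Israel Journal of Mathematics*, 117:29–60.

Jordan, M. I., Ghahramani, Z., Jaakkola, T. S., and Saul, L. K. (1999). An introduction to variational methods for graphical models. *Machine Learning*, 37:183–233.

Margossian, C. C., Rankin, I. E., and Saul, L. K. (2025). Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064, revised version.

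Margossian, C. C. and Saul, L. K. (2025). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *Artificial Intelligence and Statistics*. arXiv:2410.11067.

Marks, D., Paccagnan, D., and van der Wilk, M. (2026). Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.

Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*, with an appendix by M. Gromov. Lecture Notes in Mathematics 1200, Springer.
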